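\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=.9in]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{asu}{\sc Assumption}
\newtheorem{thm}{\sc Theorem}
\newtheorem{pro}{\sc Proposition}
\newtheorem{cor}{\sc Corollary}
\newtheorem{lem}{\sc Lemma}
\newtheorem*{asuB}{\sc Assumption B}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sh}{\mathbb{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bx}{\boldsymbol{\xi}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\reg}[1]{\|#1\|_{\mathrm{reg}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Efficient rank inference for the copula of volatility}
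\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that rank correlations between latent stochastic volatility paths can be estimated at the parametric rate $\sqrt n$ from $n$ high-frequency returns on a fixed time interval. The result covers every rank functional of finite order, including Kendall's tau, Spearman's rho, Hoeffding's $D$, and all moments of the empirical copula of volatility. It allows for leverage and jumps and needs no stationarity. Existing theory gives at best the rate $n^{1/4}$ for these quantities and no limit distribution. We first show that statistics computed from the realized copula with blocks of $k$ returns have a bias of order $(\log k)/k$, and we find its coefficient. A combination of three block sizes removes the bias. The resulting estimator obeys a stable central limit theorem, and its variance can be estimated consistently. A matching lower bound shows that the estimator is asymptotically efficient.

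\bigskip\noindent\textbf{JEL Classification}: C14; C32; C58.

\medskip\noindent\textbf{Keywords}: Copula; efficiency; high-frequency data; jackknife; Kendall's tau; occupation measure; stable convergence; stochastic volatility.
\end{abstract}

\section{Introduction}

Whether the volatilities of two assets are high at the same time determines how much protection diversification offers in a turbulent market. The natural measures of such comovement are based on ranks. They do not depend on whether risk is quoted as a variance, a standard deviation, or a logarithm, and a few extreme episodes cannot dominate them. One would therefore like to report the rank correlation between two volatility paths over a given period, together with a standard error.

Volatility is latent, and high-frequency data locate its current value only up to an error of order $n^{-1/4}$. \citet{JR} show that these errors average out in an integral of a smooth function of the spot covariance matrix, which can be estimated efficiently at rate $\sqrt n$. \citet{LLX} obtain the required bias correction with a multiscale jackknife, and \citet{LTT16} use smooth functionals to study relations between volatilities. Less is known once smoothness fails. \citet{LTT13} estimate the time that volatility spends below a level and obtain a rate of at best almost $n^{1/4}$. Later work adds robustness to noise and long-span inference \citep{CTV}, as well as uniform consistency over classes of test functions \citep{LZL,CLXY}.

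Our point of departure is \citet{CLLP}, who introduce the empirical copula of volatility and its estimator, the realized copula. On a fixed time span they prove consistency. Their distribution theory requires volatility to be stationary and mixing, and the span to grow slowly enough that the measurement error can be ignored. This leaves open how accurately the dependence in the observed period can be measured. The question does not reduce to the theory for integrated functionals. A rank correlation is a multiple integral of a discontinuous function, the rank of today's volatility depends on the future of the path, and two volatilities less than $n^{-1/2}$ apart in time cannot be reliably ordered.

We answer the question for all rank functionals of finite order. First, we expand the bias of the statistic computed from the realized copula. With $k$ returns per block, the leading term is of order $(\log k)/k$. Through this term, correlation between \emph{returns} appears as spurious concordance between \emph{volatilities}. Second, we show that the combination $\hat\theta(k)-4\hat\theta(2k)+4\hat\theta(4k)$ of three such statistics converges at rate $\sqrt n$ to a mixed normal law. The weights are the same for every functional. Third, we estimate the asymptotic variance, which yields confidence intervals. Fourth, we prove that no estimator has a more concentrated error, even in a log-normal volatility model with known parameters.

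The proof expands the rank kernel in a Fourier series. This turns a statistic that depends on the whole path into a sum of products of adapted quantities. The sum that governs the sampling error just fails to converge absolutely, and we control it by showing that the products are almost orthogonal across frequencies. Fourier analysis of occupation measures is classical \citep{GH}, and \citet{A} applies it to the discretization error of an observed process. The idea of combining block sizes is taken from \citet{LLX}, although the logarithmic term that dictates our weights is absent for smooth functionals. That term is akin to the divergence of the self-intersection local time of planar Brownian motion \citep{Var}.

Section \ref{s:set} introduces the model and the rank functionals. Section \ref{s:est} constructs the estimator. Section \ref{s:th} contains the assumptions and results, and Section \ref{s:con} concludes. All proofs are in the Appendix.

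\section{The setting}\label{s:set}

The time span is fixed and normalized to $[0,1]$. The filtered space $(\Omega,\mathcal F,(\mathcal F_t),\Pb)$ carries a multivariate standard Brownian motion $W$. We call an adapted c\`adl\`ag process $Y$ \emph{regular} if its jumps are absolutely summable and
\begin{equation}
Y_t=Y_0+\int_0^t b^Y_s\dd s+\int_0^t\sigma^Y_s\dd W_s+\sum_{s\le t}\Delta Y_s,
\end{equation}
where the coefficients $b^Y$ and $\sigma^Y$ are adapted and c\`adl\`ag.

The log-price $X$ is a $d$-dimensional regular process with coefficients $b$ and $\sigma$. Its spot covariance is $c_t=\sigma_t\sigma_t^\top$, and $V_t=(c_t^{11},\dots,c_t^{dd})^\top$ is the vector of spot variances. The occupation measure of $V$ is $\mu(\cdot)=\int_0^1 1_{\{V_t\in\,\cdot\,\}}\dd t$. The copula $C$ of $\mu$ is the empirical copula of volatility of \citet{CLLP}.

A \emph{rank kernel} of order $m\ge2$ is a function $\phi(x_1,\dots,x_m)$ of $m$ points in $\R^d$ that depends only on the signs $\sgn(x_l^j-x_{l'}^j)$. Our target is the rank functional
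\begin{equation}\label{theta}
\theta=\int_{[0,1]^m}\phi(V_{t_1},\dots,V_{t_m})\,\dd t_1\cdots\dd t_m .
\end{equation}
When the margins of $\mu$ are continuous, $\theta$ depends only on $C$. For $d=2$, Kendall's tau and Spearman's rho have the kernels
\begin{equation}
\sgn(x_1^1-x_2^1)\sgn(x_1^2-x_2^2)\qquad\text{and}\qquad 3\sgn(x_1^1-x_2^1)\sgn(x_1^2-x_3^2).
\end{equation}
Other examples are Hoeffding's $D$ and the sign covariance of \citet{BD}. The integral of any polynomial against $\dd C$ is also of this form, so the rank functionals jointly determine the copula.

Like integrated variance, $\theta$ is a random variable that describes the realized path.\footnote{It is not a parameter of the law of $V$. \citet{XZ} study \eqref{theta} for two independent Brownian motions and show that tau and rho then have nondegenerate distributions.} Its sensitivity to the path is governed by the projection of \citet{H},
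\begin{equation}\label{infl}
I(x)=\sum_{l=1}^m I_l(x),\qquad I_l(x)=\int\phi(x_1,\dots,x_{l-1},x,x_{l+1},\dots,x_m)\prod_{l'\neq l}\mu(\dd x_{l'}).
\end{equation}

\section{High-frequency estimation}\label{s:est}

We observe the returns $\Delta_\ell^nX=X_{\ell/n}-X_{(\ell-1)/n}$, for $\ell=1,\dots,n$, and divide them into $N=\lfloor n/k\rfloor$ blocks of size $k$. With the truncation of \citet{M}, the local covariance estimates are
\begin{equation}
\hat c_i=\frac nk\sum_{\ell=ik+1}^{(i+1)k}\Delta_\ell^nX(\Delta_\ell^nX)^\top 1_{\{|\Delta_\ell^nX|\le\alpha n^{-\varpi}\}},\qquad i=0,\dots,N-1,
\end{equation}
where $\alpha>0$. Let $\hat V_i$ be the diagonal of $\hat c_i$. The sample version of \eqref{theta} is
\begin{equation}
\hat\theta(k)=N^{-m}\sum_{i_1,\dots,i_m}\phi(\hat V_{i_1},\dots,\hat V_{i_m}).
\end{equation}
This is the rank statistic of the block estimates from which the realized copula is built.

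A heuristic calculation suggests the form of its bias. The error in $\hat V_i$ has covariance close to $\Gamma_t/k$, where
\begin{equation}
\Gamma_t^{jj'}=2(c_t^{jj'})^2.
\end{equation}
Over a time lag $v$, the change in $V$ has variance of order $v$. The errors thus distort the probability of concordance at lag $v$ by an amount of order $1\wedge(kv)^{-1}$. Integration over $v$ produces terms in $(\log k)/k$ and $1/k$. The only weights on the block sizes $k$, $2k$, and $4k$ that sum to one and cancel both terms are those in
\begin{equation}\label{jack}
\tilde\theta_n=\hat\theta(k_n)-4\hat\theta(2k_n)+4\hat\theta(4k_n).
\end{equation}
This is our estimator.

\section{Asymptotic theory}\label{s:th}

We begin with the conditions on the price and its coefficients.

\begin{asu}\label{a1}
For some $r\in(0,1)$, $\sum_{t\le1}|\Delta X_t|^r<\infty$ almost surely.
\end{asu}

\begin{asu}\label{a2}
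The processes $b$ and $\sigma$ are regular. So are the coefficients $\tilde b$ and $\tilde\sigma$ of $\sigma$, and the diffusion coefficient of $\tilde\sigma$. For some $\tilde r\in[1/2,1)$, $\sum_{t\le1}|\Delta\sigma_t|^{\tilde r}<\infty$ almost surely.
\end{asu}

Assumption \ref{a2} holds when $b$ and $\sigma$ are smooth functions of a state vector that has smooth drift and diffusion functions and jumps with summable $\tilde r$th powers. No Markov property is needed, however. Since $W$ drives both $X$ and $\sigma$, leverage is allowed. Jumps may be infinitely active, common to price and volatility, or located at fixed times. The bound $\tilde r\ge1/2$ is no restriction, because the condition weakens as $\tilde r$ grows.

By It\^o's formula, $V$ is regular. We write $\beta$ for its diffusion coefficient, which is a polynomial in $(\sigma,\tilde\sigma)$, and set $a_t=\beta_t\beta_t^\top$.

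\begin{asu}\label{a3}
Almost surely, the smallest eigenvalues of $c_t$ and $a_t$ are bounded away from zero on $[0,1]$.
\end{asu}

The lower bound may be random. The condition on $a$ says that the $d$ variances are driven by at least $d$ Brownian factors. It implies, by the occupation time formula, that the margins of $\mu$ have no atoms.

\begin{asu}\label{a4}
The block size $k_n\asymp n^\gamma$ is even, and
\[
\frac1{3-\tilde r}<\gamma<\frac12,\qquad \frac1{4-2r}<\varpi<\frac12 .
\]
\end{asu}

If volatility is continuous or has finitely many jumps, any $\gamma\in(2/5,1/2)$ is admissible.

We impose no smoothness on the occupation measure. The amount that we need follows from the model.

\begin{pro}\label{p1}
Under Assumptions \ref{a2} and \ref{a3}, each $I_l$ is almost surely continuously differentiable on $\R^d$. In particular, so is the joint distribution function of $\mu$.
\end{pro}

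To describe the bias, fix $l<l'$ and a vector $x$ with nonzero coordinates. Set the $l$th argument of $\phi$ to $V_t+\epsilon x$ and the $l'$th to $V_t$, integrate the others against $\mu$, and let $\epsilon\downarrow0$. The limit $\phi_t^{ll'}(x)$ depends on $x$ only through its orthant. With $\mathfrak n(\cdot\,;\mathsf C)$ the centered normal density with covariance $\mathsf C$, define
\begin{equation}\label{A}
A=2\sum_{l<l'}\int_0^1\frac{\partial}{\partial y}\Big|_{y=0}\int\phi_t^{ll'}(x)\,\mathfrak n(x;a_t+2y\Gamma_t)\,\dd x\,\dd t .
\end{equation}

\begin{thm}\label{t1}
Under Assumptions \ref{a1}--\ref{a4}, for every rank kernel,
\begin{equation}
\hat\theta(k_n)-\theta=A\,\frac{\log k_n}{k_n}+O_P\Big(\frac1{k_n}\Big).
\end{equation}
\end{thm}

For Spearman's rho, $A=0$. For Kendall's tau, the arcsine formula for normal orthant probabilities gives
\begin{equation}
A=\frac4\pi\int_0^1\frac{2\Gamma_t^{12}-a_t^{12}\big(\Gamma_t^{11}/a_t^{11}+\Gamma_t^{22}/a_t^{22}\big)}{\sqrt{\det a_t}}\,\dd t .
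\end{equation}
The second term in the numerator pulls the estimate against the correlation of the volatility shocks. This agrees with the attenuation that \citet{CLLP} see in their simulations. The first term equals $4(c_t^{12})^2$. Hence, correlated returns push the measured concordance of volatility upward, whatever the sign of their correlation.

The next theorem is our main result.

\begin{thm}\label{t2}
Under Assumptions \ref{a1}--\ref{a4}, for every rank kernel,
\begin{equation}\label{clt}
\sqrt n\,(\tilde\theta_n-\theta)\longrightarrow\int_0^1\nabla I(V_t)^\top\Gamma_t^{1/2}\,\dd B_t\qquad\text{stably in law},
\end{equation}
where $B$ is a $d$-dimensional Brownian motion independent of $\mathcal F$. Conditionally on $\mathcal F$, the limit is centered normal with variance
\begin{equation}
\Sigma=\int_0^1\nabla I(V_t)^\top\Gamma_t\nabla I(V_t)\,\dd t .
\end{equation}
The convergence holds jointly for any finite collection of rank kernels, with the same $B$.
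\end{thm}

The variance has the form found by \citet{JR} for $\int_0^1 g(V_t)\dd t$, with $g=I$. Their theorem does not apply here, because $I$ is random, depends on the entire path, and has a gradient built from local times. Nevertheless, ranking the noisy estimates costs nothing to first order once the bias is removed.

\subsection{Confidence intervals}

Take $k=k_n$, and let $\hat I$ be \eqref{infl} with $\mu$ replaced by the empirical distribution of the $\hat V_i$. Let $\hat\varrho_i^{jj'}$ be the correlations implied by $\hat c_i$, with $0/0=0$, and let $\mathbf e_j$ be the $j$th unit vector. For $\delta_n\asymp k_n^{-\upsilon}$ with $\upsilon\in(0,1/2)$, set
\begin{equation}
\hat\psi_i^j=\frac{\hat I(\hat V_i+\delta_n\hat V_i^j\mathbf e_j)-\hat I(\hat V_i)}{\delta_n},\qquad
\hat\Sigma_n=\frac2N\sum_{i=0}^{N-1}\sum_{j,j'=1}^d\hat\psi_i^j\hat\psi_i^{j'}(\hat\varrho_i^{jj'})^2 .
\end{equation}

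\begin{cor}\label{c1}
Under Assumptions \ref{a1}--\ref{a4}, $\hat\Sigma_n\overset{\Pb}{\to}\Sigma$. If $\Sigma>0$ almost surely, then
\begin{equation}
\sqrt n\,(\tilde\theta_n-\theta)\big/\hat\Sigma_n^{1/2}\overset{d}{\longrightarrow}N(0,1).
\end{equation}
For Kendall's tau and Spearman's rho, $\Sigma>0$ almost surely.
\end{cor}

Thus, neither the estimator nor its standard error requires an estimate of the volatility of volatility. An interval for Kendall's $\tau$ also gives one for the parameter of a copula family matched to $\tau$, as in \citet{GR}. For the Gumbel family, that parameter is $1/(1-\tau)$.

\subsection{Efficiency}

We prove the lower bound in a multivariate log-normal model. Let $L$ be an Ornstein--Uhlenbeck process in the space of symmetric $d\times d$ matrices, with a nonsingular diffusion coefficient. Set
\begin{equation}\label{ou}
c_t=\exp(L_t),\qquad X_t=\int_0^tc_s^{1/2}\dd W'_s,
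\end{equation}
where $W'$ is a Brownian motion independent of $L$. This model satisfies Assumptions \ref{a1}--\ref{a3}.

\begin{thm}\label{t3}
In model \eqref{ou}, for every rank kernel, every sequence $\theta_n^*$ of functions of the observed returns, and every $x>0$,
\begin{equation}
\limsup_{n\to\infty}\Pb\big(\sqrt n\,|\theta_n^*-\theta|\le x\big)\le\Pb\big(\Sigma^{1/2}|\mathcal Z|\le x\big),
\end{equation}
where $\mathcal Z$ is standard normal and independent of $\Sigma$.
\end{thm}

By Theorem \ref{t2}, $\tilde\theta_n$ attains this bound. The competing estimator may use the parameters of $L$, and no regularity is asked of it. Hence, neither the rate nor the variance in \eqref{clt} can be improved over our class of models. For smooth integrated functionals, efficiency bounds are due to \citet{CDG} and \citet{RSW}. We follow the former in perturbing the volatility path along Cameron--Martin directions.

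\section{Conclusion}\label{s:con}

Rank correlations of latent volatility can be measured on a fixed time span at the same rate as integrated variance. The efficient estimator is a fixed linear combination of three ordinary rank statistics, and it comes with a feasible central limit theorem.

The theory has limits. It does not cover the value of the copula at a single point or its tail dependence coefficients, which are not rank functionals of finite order. Our conditions on the volatility dynamics are stronger than those needed for consistency, since they exclude jumps of infinite variation and singular factor structures. Microstructure noise and rough volatility are not treated. Finally, the results are asymptotic, and the choice of $k_n$ in a finite sample remains to be studied.

\appendix
\section{Appendix}

We write $K$ for a generic constant and $\iota$ for an arbitrarily small positive exponent. The $L^p(\Pb)$ norm is $\|\cdot\|_p$. Bounds stated for it hold for all finite $p$, and $K$ may depend on $p$ and $\iota$. For $\xi\in\Z^d$, $|\xi|$ is the maximum norm and $\la\xi\ra=1\vee|\xi|$. We set $\kappa=1-\tilde r\in(0,1/2]$. The block size $k$ is any of $k_n$, $2k_n$, and $4k_n$, and we put $h=k/n$ and $t_i=ih$. By Assumption \ref{a4}, for small $\iota$,
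\begin{equation}\label{rates}
n^\iota\big(h+k^{-1-\kappa/2}+n^{-(2-r)\varpi}\big)=o(n^{-1/2}),\qquad n^\iota hk\to0,\qquad k^{-3/2}+(nk)^{-1/2}\le Kh .
\end{equation}
For a regular process $Y$, let $\reg Y$ be the essential supremum of $\sup_t(|Y_t|+|b_t^Y|+|\sigma_t^Y|)+\sum_t|\Delta Y_t|$. By It\^o's formula, $\reg{YY'}\le K\reg Y\reg{Y'}$.

\paragraph{Localization.}
Consider the processes in Assumption \ref{a2}, their coefficients, the running sums of their absolute jumps, the running sum of $|\Delta\sigma|^{\tilde r}$, and the inverses of $c$ and $a$. Let $S$ be the first time that one of them exceeds a given level. The event $\Omega_0=\{S>1\}$ has probability close to one when the level is high, so it suffices to prove the results on $\Omega_0$.

Stopping $V$ would destroy Assumption \ref{a3}. Instead, from time $S$ we freeze the processes in Assumption \ref{a2} at their left limits and continue $V$ as $V_{S-}+\beta_{S-}(W_t-W_S)$. On $\{S=0\}$ we start from any fixed nondegenerate value. Nothing changes on $\Omega_0$. Outside $\Omega_0$, $V$ need not be the diagonal of $c$, but we never use that identity there. After multiplying $X$ by a constant, we may assume the following.

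\begin{asuB}
The process $\Theta=(\sigma,\tilde\sigma)$ stays in a compact set. On a compact neighborhood $\mathcal K$ of this set, $c$ and $a$, viewed as functions of $\Theta$, are positive definite. The processes $b$, $\tilde b$, $\Theta$, $\sigma^\Theta$, and $b^V$ have finite norm $\reg\cdot$. Moreover, $\sigma^V=\beta$ and $\sum_t|\Delta V_t|^{\tilde r}\le K$. On $\Omega_0$, $V$ takes values in $[0,1]^d$.
\end{asuB}

By Schur's product theorem, $\Gamma$ is also positive definite on $\mathcal K$. Norms $\|f\|_{C^j}$ are taken on $\mathcal K$, and $\reg{f(\Theta)}\le K\|f\|_{C^2}$. The functions $\lambda(\xi)=\xi^\top a\xi/2$ and $q(\xi)=\xi^\top\Gamma\xi/2$ on $\mathcal K$ are of exact order $|\xi|^2$. A subscript $t$ means evaluation at $\Theta_t$. We define
\begin{gather*}
e_t(\xi)=e^{\ii\xi^\top V_t},\qquad D(\xi,f)=\int_0^1e_t(\xi)f(\Theta_t)\dd t,\qquad D_s(\xi)=D\big(\xi,e^{-sq(\xi)}\big),\\
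\cN_t(\xi,f)=\ii\int_0^te_u(\xi)\frac{f(\Theta_u)}{\lambda_u(\xi)}\,\xi^\top\beta_u\dd W_u\qquad(\xi\ne0).
\end{gather*}
Thus, $D_0$ is the Fourier transform of $\mu$, and $|D_s(\xi)|\le e^{-s|\xi|^2/K}$.

\begin{lem}\label{l1}
Let $\reg Y\le1$ and $\|f\|_{C^3}\le1$.
\begin{enumerate}
\item[(a)] $\big\|\sup_t|\int_0^te_u(\xi)Y_u\dd u|\big\|_p\le K\la\xi\ra^{-1}$.
\item[(b)] For $\xi\neq0$, $\|\cN_1(\xi,f)\|_p\le K|\xi|^{-1}$ and $\|D(\xi,f)-\cN_1(\xi,f)\|_p\le K|\xi|^{-1-\kappa}$.
\item[(c)] If $h\la\xi\ra^2$ is below a small constant, then
\[
\Big\|\max_{j\le N}\Big|h\sum_{i<j}e_{t_i}(\xi)Y_{t_i}-\int_0^{t_j}e_u(\xi)Y_u\dd u\Big|\Big\|_p\le Kh\la\xi\ra .
\]
In particular, the bound in (a) then holds for the Riemann sums.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma \ref{l1}]
Write $e=e(\xi)$. For a scalar regular process $G$, It\^o's formula gives
\begin{multline}\label{ito}
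\dd(eG)=-\lambda eG\,\dd t+\ii eG\,\xi^\top\beta\,\dd W+\ii e\,\xi^\top\big(Gb^V+\beta(\sigma^G)^\top\big)\dd t\\
+e\,(b^G\dd t+\sigma^G\dd W)+\Delta(eG).
\end{multline}
Part (a) is trivial for $\xi=0$. Otherwise take $G=Y/\lambda$, so that $\reg G\le K|\xi|^{-2}$, and solve \eqref{ito} for $\int eY\dd t$. By the Burkholder--Davis--Gundy (BDG) inequality, the second and third terms on the right contribute $K|\xi|^{-1}$. The fourth term and the boundary terms contribute $K|\xi|^{-2}$. Since $|\Delta e|\le K|\xi|^{\tilde r}|\Delta V|^{\tilde r}$, the jumps contribute $K|\xi|^{-1-\kappa}$. This proves (a).

If $Y=f(\Theta)$, the second term is $\dd\cN(\xi,f)$. In the third term, $e$ multiplies a regular process of norm at most $K|\xi|^{-1}$, so (a) improves its contribution to $K|\xi|^{-2}$. This proves (b).

For (c), let $\mathcal M\le1$ be the supremum of $\|\sup_t|\int_0^tg(u/h)e_uY_u\dd u|\|_p$ over $\reg Y\le1$ and $1$-periodic functions $g$ with $|g|\le1$. For such $g$ and $Y$, \eqref{ito} gives
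\begin{equation}\label{per}
\Big\|\sup_t\Big|\int_0^tg(u/h)\,\dd(eY)_u\Big|\Big\|_p\le K\la\xi\ra+K|\xi|^2\mathcal M .
\end{equation}
Write $g$ as its mean plus the derivative of a bounded periodic function. Apply (a) to the first part. Integrate the second by parts and apply \eqref{per}. This yields
\[
\mathcal M\le K\la\xi\ra^{-1}+Kh\la\xi\ra+Kh|\xi|^2\mathcal M,
\]
so $\mathcal M\le K\la\xi\ra^{-1}$ when $h\la\xi\ra^2$ is small. The difference in (c) equals $-h\int_0^{t_j}g(u/h)\dd(eY)_u$ with $g(u)=\lceil u\rceil-u$, and \eqref{per} completes the proof.
\end{proof}

The next lemma turns oscillation of a bracket into decorrelation of double integrals. Brackets are predictable and complex bilinear.

\begin{lem}\label{l2}
Let $Y,Y',Z,Z'$ be complex martingales that start at zero and have all moments. Suppose that they are all continuous, or all indexed by the grid $(t_i)$, and let the subscript $1$ denote terminal values. Then
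\[
\Big|\E\Big[\int Y_-\dd Z\int Y'_-\dd Z'\Big]\Big|\le K\|Y_1\|_4\|Y_1'\|_4\big\|\sup_t|\la Z,Z'\ra_t|\big\|_2 .
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{l2}]
Let $Q=\la Z,Z'\ra$. The expectation equals $\E\int(YY')_-\dd Q$. As $Q$ is predictable, integration by parts turns it into $\E[Y_1Y_1'Q_1]-\E\int Q\,\dd\la Y,Y'\ra$. The variation of $\la Y,Y'\ra$ is at most $\la Y,\bar Y\ra_1^{1/2}\la Y',\bar Y'\ra_1^{1/2}$, and $\|\la Y,\bar Y\ra_1^{1/2}\|_4\le K\|Y_1\|_4$. H\"older's inequality gives the result.
\end{proof}

\paragraph{The Fourier series of the kernel.}
In the absence of ties, a rank kernel is a linear combination of the kernels
\begin{equation}\label{chain}
\phi(x_1,\dots,x_m)=\prod_{j=1}^d\prod_{l=1}^{m-1}\Pi\big(x^j_{\pi_j(l+1)}-x^j_{\pi_j(l)}\big),
\end{equation}
where the $\pi_j$ are permutations and $\Pi=1_{(0,\infty)}$. Ties do not affect $\theta$, $I_l$, or $A$, and the proof of Lemma \ref{l5} shows that they change $\hat\theta(k)$ by $o_P(n^{-1/2})$. All expansions below are linear in $\phi$, so we work with \eqref{chain}.

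We replace $\Pi$ by the $2\pi$-periodic function that agrees with it on $(-\pi,\pi]$. On $\Omega_0$, this does not change $\theta$, $A$, or the values of $I_l$ on $[-2,3]^d$. The Fourier coefficients satisfy $|\hat\Pi(\nu)|\le\la\nu\ra^{-1}$. The partial sums are uniformly bounded, and the one of degree $\nu$ is within $K/(\nu|x|)$ of $\Pi(x)$ for $0<|x|\le3$. The Fourier series of \eqref{chain} is
\[
\sum_{\bx}w(\bx)\prod_{l=1}^me^{\ii\xi_l^\top x_l},\qquad w(\bx)=\prod_{j=1}^d\prod_{l=1}^{m-1}\hat\Pi(\nu_l^j),\qquad\nu_l^j=\sum_{l'>l}\xi^j_{\pi_j(l')}.
\]
Here and below, $\bx=(\xi_1,\dots,\xi_m)$ ranges over the elements of $(\Z^d)^m$ with $\sum_l\xi_l=0$. These are in linear bijection with the arrays $(\nu_l^j)$. We put $|\bx|=\max_l|\xi_l|$ and $w^+(\bx)=\prod_{j,l}\la\nu_l^j\ra^{-1}\ge|w(\bx)|$.

We often single out two arguments, say the first two. We then write $\xi=\xi_1$, $\zeta=(\xi_3,\dots,\xi_m)$, and $\xi^*=\xi_2=-\xi-\sum_{l\ge3}\xi_l$, and denote the weights by $w_\zeta(\xi)$ and $w^+_\zeta(\xi)$. If $m=2$, $\zeta$ is empty and $|\zeta|=0$. For $R\in\{1,2,4,\dots\}$, let $\Sh_R=\{\xi:R\le|\xi|<2R\}$ and $\mathrm w(\zeta,R)=\sum_{\xi\in\Sh_R}w^+_\zeta(\xi)$.

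\begin{lem}\label{l3}
(a) At least two of the $\xi_l$ satisfy $|\xi_l|\ge|\bx|/m$. (b) $\sum_{|\bx|\le R}w^+(\bx)\le KR^\iota$. (c) If $R\ge2m|\zeta|$, then $|\xi+\xi^*|\le R/2$ and, for all $z\in\Z^d$,
\[
\sum_{\xi\in\Sh_R}w^+_\zeta(\xi)\la\xi-z\ra^{-1}\le KR^{-1+\iota}\,\mathrm w(\zeta,R).
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{l3}]
Part (a) follows from $\sum\xi_l=0$. The sum in (b) is bounded by a product of harmonic sums. For (c), write $\Sh_R$ as the union of the $2d$ boxes $\{\xi:|\xi|<2R,\ \pm\xi^j\ge R\}$. Each $\nu_l^j$ either does not depend on $\xi$ or differs from $\pm\xi^j$ by at most $R/2$. Within a box, $w^+_\zeta$ therefore varies by a bounded factor along each line in the direction $j$. Such a line has $R$ points, and $\la\xi-z\ra^{-1}$ sums to at most $K\log(2R)$ along it.
\end{proof}

By Lemmas \ref{l1}(a) and \ref{l3}(a,b) and H\"older's inequality, the series
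\[
\vartheta(s)=\sum_{\bx}w(\bx)\prod_{l}D_s(\xi_l),\qquad\Upsilon^l_s(\xi)=\sum_{\bx:\,\xi_l=\xi}w(\bx)\prod_{l'\ne l}D_s(\xi_{l'})
\]
converge absolutely in $L^p$, uniformly in $s\ge0$. In particular, $\Upsilon_s^l(\xi)\to\Upsilon_0^l(\xi)$ in $L^p$ as $s\to0$. By bounded convergence of the partial sums of $\Pi$, we have $\vartheta(0)=\theta$ on $\Omega_0$, and the $\Upsilon_0^l(\xi)$ are the Fourier coefficients of the periodic version of $I_l$.

We also use the following property of the Fej\'er kernel.
\begin{itemize}
\item[(F)] If $J$ is an interval of length $|J|\le1$, the indicator of $J+2\pi\Z$ is dominated by a trigonometric polynomial of degree at most $1/|J|$ with coefficients bounded by $K|J|$.
\end{itemize}

\paragraph{Linearization.}
For a return $\ell$ in block $i$, let $s_\ell$ be the largest multiple of $2/n$ not exceeding $(\ell-1)/n$. For $z=(\sigma,\tilde\sigma)\in\mathcal K$, put $\sigma_{[\ell]}=\sigma+\tilde\sigma(W_{s_\ell}-W_{t_i})$. With sums over the block, define
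\[
Z_i(z)^j=\frac1h\sum_\ell(\sigma_{[\ell]}\Delta_\ell^nW)_j^2-c^{jj},\qquad Z^0_i(z)^j=\frac1h\sum_\ell(\sigma\Delta_\ell^nW)_j^2-c^{jj}.
\]
Expanding the square gives $Z_i=Z_i^0+Z_i'+Z_i''$, with terms of degree $0$, $1$, and $2$ in $\tilde\sigma$. They are quadratic polynomials in $z$, whose coefficients have $L^p$ norms of order $k^{-1/2}$, $h^{1/2}$, and $h$, respectively. Under $W\mapsto-W$, $Z_i^0$ is even and $Z_i'$ is odd. We approximate $\hat V_i$ by $\check V_i=V_{t_i}+Z_i(\Theta_{t_i})$.

\begin{lem}\label{l4}
On $\Omega_0$, $h\sum_i|\hat V_i-\check V_i|=O_P(n^{-1/2-\delta})$ for some $\delta>0$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{l4}]
Write $X=X'+X''$, where $X''$ is the sum of the jumps, and let $u=\alpha n^{-\varpi}$. With probability tending to one, $|\Delta^n_\ell X'|\le u/2$ for all $\ell$. Considering the cases $|\Delta_\ell^nX''|\le u/2$ and $|\Delta_\ell^nX''|>u/2$, we see that each summand of $\hat c_i$ differs from $\Delta_\ell^nX'(\Delta_\ell^nX')^\top$ by at most $Ku^{2-r}|\Delta_\ell^nX''|^r$. The sum over $\ell$ is at most $Ku^{2-r}\sum_t|\Delta X_t|^r$. By \eqref{rates}, we may therefore replace $X$ by $X'$ and drop the truncation.

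On $\Omega_0$, with $z=\Theta_{t_i}$, we have $\Delta_\ell^nX'=\sigma_{[\ell]}\Delta_\ell^nW+y_\ell+y'_\ell$, where
\begin{gather*}
y_\ell=\frac{b_{t_i}}n+\int_{(\ell-1)/n}^{\ell/n}\tilde\sigma_{t_i}(W_t-W_{s_\ell})\dd W_t,\qquad
y'_\ell=\int_{(\ell-1)/n}^{\ell/n}\big((b_t-b_{t_i})\dd t+Q_t\dd W_t\big),\\
Q_t=\int_{t_i}^t\tilde b_s\dd s+\int_{t_i}^t(\tilde\sigma_s-\tilde\sigma_{t_i})\dd W_s+\sum_{t_i<s\le t}\Delta\sigma_s .
\end{gather*}
Let $v_i$ be the sum of $|\Delta b|+|\Delta\Theta|$ over the block, so that $\sum_iv_i\le K$. By BDG,
\[
\|y_\ell\|_p\le K/n,\qquad\|y_\ell'\|_p\le Kn^{-1/2}(h+\|v_i\|_p).
\]
By Jensen's inequality, $h\sum_i\|v_i\|_p\le(h\sum_i\E v_i^p)^{1/p}\le Kh^{1/p}$. Now expand $(\Delta_\ell^nX')_j^2$ and consider the expected contribution of each term to $h\sum_i|\hat V_i-\check V_i|$. By H\"older's inequality, the terms that contain $y'_\ell$ contribute $Kh^{1/p}$ for any $p>1$. The squares of $y_\ell$ contribute $K/n$. Given $\mathcal F_{s_\ell}$, the product $(\sigma_{[\ell]}\Delta_\ell^nW)_jy_\ell^j$ is an odd function of the later increments of $W$. Its sums over consecutive pairs of returns are thus martingale differences, and they contribute $Kh^{-1}k^{1/2}n^{-3/2}=K(nk)^{-1/2}$. We conclude by \eqref{rates}, with $p$ close to one.
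\end{proof}

The sampling error is carried by
\[
M(\xi)=h\sum_{i<N}e_{t_i}(\xi)\Big(e^{\ii\xi^\top Z_i^0(\Theta_{t_i})}-\E\big[e^{\ii\xi^\top Z_i^0(\Theta_{t_i})}\mid\mathcal F_{t_i}\big]\Big).
\]
This is the terminal value of a martingale on the grid, and by BDG
\begin{equation}\label{M}
\|M(\xi)\|_p\le K\min\big(h^{1/2},\,|\xi|n^{-1/2}\big).
\end{equation}
We set $\Xi=k^{1/2}n^\epsilon$, where $\epsilon>0$ is as small as needed. In particular, $h\Xi^2\to0$.

\begin{lem}\label{l5}
On $\Omega_0$, $\ \hat\theta(k)=\vartheta(1/k)+\sum_{l=1}^m\sum_{\xi}M(\xi)\Upsilon^l_{1/k}(\xi)+o_P(n^{-1/2})$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{l5}]
(1) \emph{Characteristic functions.} Let $\Phi(\xi,z)$ and $\Phi^0(\xi,z)$ be those of $Z_i(z)$ and $Z_i^0(z)$. We claim that
\begin{equation}\label{cf}
\big\|\Phi(\xi,\cdot)-e^{-q(\xi)/k}\big\|_{C^2}\le Kn^\iota h|\xi|^2\quad(|\xi|\le\Xi),\qquad|\Phi(\xi,z)|\le Kn^{-p}\quad(|\xi|>\Xi).
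\end{equation}
For the first bound, expand $e^{\ii\xi^\top(Z_i'+Z_i'')}$ to first order with an integral remainder. The term $\E[e^{\ii\xi^\top Z_i^0}Z_i']$ vanishes by parity, and the other terms of $\Phi-\Phi^0$ are $O(h|\xi|^2)$. Each derivative in $z$ costs at most a factor $K(1+|\xi|k^{-1/2})\le Kn^\epsilon$. Moreover,
\[
\Phi^0(\xi,z)=e^{-\ii\sum_j\xi^jc^{jj}}\det\big(\mathrm{Id}-2\ii\diag(\xi)c/k\big)^{-k/2}.
\]
Its logarithm is $-q(\xi)/k+O(|\xi|^3k^{-2})$ in $C^2$, and $|\xi|^3k^{-2}\le Kn^\epsilon h|\xi|^2$ by \eqref{rates}.

For the second bound, condition on the values of $W$ at the multiples of $2/n$. This fixes every $\sigma_{[\ell]}$. The differences of the two Brownian increments within each pair remain independent normal vectors. Since $x^2+y^2=\frac12(x+y)^2+\frac12(x-y)^2$, the conditional characteristic function has modulus
\[
\prod_{\text{pairs}}\big|\det\big(\mathrm{Id}-2\ii\diag(\xi)\sigma_{[\ell]}\sigma_{[\ell]}^\top/k\big)\big|^{-1/2}.
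\]
Outside an event of probability $Ke^{-1/(Kh)}$, the eigenvalues of all $\sigma_{[\ell]}\sigma_{[\ell]}^\top$ exceed $1/K$. Then $\diag(\xi)\sigma_{[\ell]}\sigma_{[\ell]}^\top$ has real eigenvalues, one of modulus at least $|\xi|/K$. The product is thus at most $(1+\Xi^2/(Kk^2))^{-k/8}\le\exp(-n^{2\epsilon}/K)$. This proves \eqref{cf}.

(2) \emph{The empirical Fourier transform.} Put
\[
\check D(\xi)=h\sum_ie^{\ii\xi^\top\check V_i},\qquad P(\xi)=h\sum_ie_{t_i}(\xi)\Phi(\xi,\Theta_{t_i}).
\]
The difference $\check D-P-M$ is a sum of martingale differences, with $L^p$ norm at most $K\min(h^{1/2},h|\xi|)$. For $|\xi|\le\Xi$, apply the last statement of Lemma \ref{l1}(c) to the weight $\Phi-e^{-q/k}$ and the first statement to the weight $e^{-q/k}$. This gives $\|P(\xi)-D_{1/k}(\xi)\|_p\le Kn^\iota h\la\xi\ra$. For $|\xi|>\Xi$, both $P$ and $D_{1/k}$ are $O(n^{-p})$. Hence,
\begin{equation}\label{dec}
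\check D=D_{1/k}+M+E,\qquad\|E(\xi)\|_p\le Kn^\iota\min\big(h^{1/2},h\la\xi\ra\big),
\end{equation}
and $\|P(\xi)\|_p\le Kn^\iota\la\xi\ra^{-1}$ for $|\xi|\le n$.

(3) \emph{Near ties.} Let $J$ be an interval of length $h$. By (F),
\[
\sum_i\Pb(\check V_i^j\in J\mid\mathcal F_{t_i})\le K\sum_{|\nu|\le1/h}|P(\nu\mathbf e_j)|,
\]
which has $L^p$ norm at most $Kn^\iota$. By the Rosenthal inequality for martingales \citep{Bu}, so does $\#\{i:\check V_i^j\in J\}$. On $\Omega_0$, all $\check V_i$ lie in $[-1/2,3/2]^d$ with probability tending to one. A union bound over $O(1/h)$ intervals, with $p$ large, gives
\[
\max_j\sup_{|J|\ge h}\frac{h\,\#\{i:\check V_i^j\in J\}}{|J|}=O_P(n^\iota).
\]
Let $\epsilon_i=|\hat V_i-\check V_i|+h$. Call a pair $(i,i')$ close if $|\check V_i^j-\check V_{i'}^j|\le2(\epsilon_i\vee\epsilon_{i'})$ for some $j$. By Lemma \ref{l4}, the fraction of close pairs is $O_P(n^\iota h\sum_i\epsilon_i)=o_P(n^{-1/2})$. All other pairs are strictly ordered, in the same way, by $\hat V$ and $\check V$. For them, $\Pi$ is within $K/n$ of its partial sum of degree $n^2$. Since $Nh=1+O(h)$,
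\[
\hat\theta(k)=\sum_{\bx:\,\max|\nu_l^j|\le n^2}w(\bx)\prod_l\check D(\xi_l)+o_P(n^{-1/2}).
\]

(4) \emph{Expansion.} The weights in this sum have total modulus at most $Kn^\iota$. Insert \eqref{dec}. A product with at least two factors of type $M$ or $E$ has $L^1$ norm at most $Kn^\iota h$. The same holds for a product of $E(\xi_l)$ with factors $D_{1/k}$, because one of the latter has frequency at least $|\xi_l|/m$. In the remaining terms the restriction on $\bx$ can be dropped, by Lemma \ref{l3}(a) and the Gaussian decay of $D_{1/k}$.
\end{proof}

\paragraph{The bias.}
For a function $f$ of $u\ge0$, write $\cJ f=f(s)-2f(s/2)+f(0)$. If $f$ is twice continuously differentiable, then
\begin{equation}\label{peano}
\cJ f=\int_0^s\min(u,s-u)f''(u)\dd u .
\end{equation}

\begin{lem}\label{l6}
For $s\in(0,1]$, $\ \|\vartheta(s)-2\vartheta(s/2)+\vartheta(0)+As\log2\|_1\le Ks^{1+\kappa/2-\iota}$.
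\end{lem}

\begin{proof}[Proof of Lemma \ref{l6}]
Call a term negligible if it obeys the stated bound. As $\kappa\le1/2$, a bound $Ks^{5/4-\iota}$ suffices. Put $\Lambda=s^{-1/4}$ and $\omega(R)=\min(R^{-2},s^2R^2)$. Summing Lemma \ref{l3}(b) over dyadic ranges gives, for $0\le y\le1$,
\begin{equation}\label{sum}
\sum_{\bx\ne0}w^+(\bx)\,\omega(|\bx|)|\bx|^{-y}\le Ks^{1+y/2-\iota},\qquad\sum_{|\bx|\le K\Lambda}w^+(\bx)\,s^2\Lambda^2\le Ks^{3/2-\iota}.
\end{equation}

(1) \emph{Only two frequencies are large.} For $j=0,1,2$ and all $u\ge0$, $\|q^je^{-uq}\|_{C^3}\le K\la\xi\ra^{2j}$. Lemma \ref{l1}(a) then gives $\|\partial_u^jD_u(\xi)\|_p\le K\la\xi\ra^{2j-1}$. By the definition of $\cJ$, \eqref{peano}, and Lemma \ref{l3}(a),
\[
\Big\|\cJ\prod_lD_u(\xi_l)\Big\|_1\le K\omega(|\bx|)\la\xi_{(3)}\ra^{-1},
\]
where $\xi_{(3)}$ is the third largest frequency (zero if $m=2$). By \eqref{sum}, the terms of $\cJ\vartheta$ with $|\xi_{(3)}|>\Lambda$ or $|\bx|\le K\Lambda$ are negligible, even when summed in absolute value.

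Let $\chi_0:\R^d\to[0,1]$ be smooth, equal to one for $|x|\le1$ and to zero for $|x|\ge2$. Set $\chi(\xi)=\chi_0(\xi/\Lambda)$. The bounded function $\sum_{l<l'}\prod_{l''\ne l,l'}\chi(\xi_{l''})$ equals one if $|\xi_{(3)}|\le\Lambda$ and $|\bx|>2m\Lambda$. We may therefore insert it in the series and treat each pair $(l,l')$ separately. We take the pair $(1,2)$, and write $\chi(\zeta)$ and $D_u(\zeta)$ for the products over $l\ge3$. We may also restrict $\xi$ to the shells $\Sh_R$ with $R\ge4m\Lambda$, where Lemma \ref{l3}(c) applies.

For $u\le s$ we have $|D_u(\zeta)-D_0(\zeta)|\le Ks\Lambda^2$ and $|\partial_u^jD_u(\zeta)|\le K\Lambda^{2j}$. Use \eqref{peano} and Leibniz' rule if $sR^2\le1$, and the definition of $\cJ$ otherwise. This gives
\[
\big\|\cJ\big[D_u(\xi)D_u(\xi^*)\big(D_u(\zeta)-D_0(\zeta)\big)\big]\big\|_1\le K\omega(R)\Lambda^2(R^{-2}+s)\le K\omega(R)\big(\Lambda/R+s^{1/2}\big),
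\]
which has a negligible sum by \eqref{sum}. The contribution of the pair is thus
\begin{equation}\label{pair}
\sum_\zeta\chi(\zeta)D_0(\zeta)\sum_{R\ge4m\Lambda}\ \sum_{\xi\in\Sh_R}w_\zeta(\xi)\,\cJ\big[D_u(\xi)D_u(\xi^*)\big].
\end{equation}

(2) \emph{A product can be replaced by a bracket.} Fix $\zeta$ and $R$, and let $f_\xi,g_\xi$ be functions with $C^3$ norm at most $K$. We claim that
\begin{equation}\label{bil}
\Big\|\sum_{\xi\in\Sh_R}w_\zeta(\xi)\Big(D(\xi,f_\xi)D(\xi^*,g_\xi)-\big\la\cN(\xi,f_\xi),\cN(\xi^*,g_\xi)\big\ra_1\Big)\Big\|_2\le KR^{-2-\kappa+\iota}\,\mathrm w(\zeta,R).
\end{equation}
By Lemma \ref{l1}(b), each $D$ may be replaced by $\cN_1$. The expression in parentheses then becomes $U_\xi=\int\cN(\xi)\dd\cN(\xi^*)+\int\cN(\xi^*)\dd\cN(\xi)$, where we omit $f_\xi$ and $g_\xi$. For $\xi'\in\{\xi,\xi^*\}$ and $\eta'\in\{\eta,\eta^*\}$, the bracket of $\cN(\xi')$ and $\overline{\cN(\eta')}$ has the form $\int_0^te_u(\xi'-\eta')Y_u\dd u$ with $\reg Y\le KR^{-2}$. Note that $\xi^*-\eta^*=\eta-\xi$ and $\xi^*-\eta=\eta^*-\xi$. Lemmas \ref{l1} and \ref{l2} therefore give
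\[
|\E[U_\xi\overline{U_\eta}]|\le KR^{-4}\big(\la\xi-\eta\ra^{-1}+\la\xi-\eta^*\ra^{-1}\big).
\]
By Lemma \ref{l3}(c), $\|\sum_\xi w_\zeta(\xi)U_\xi\|_2\le KR^{-5/2+\iota}\mathrm w(\zeta,R)$, and \eqref{bil} follows.

The variable $\cJ[D_u(\xi)D_u(\xi^*)]$ is a mixture of products $D(\xi,f_\xi)D(\xi^*,g_\xi)$. The signed mixing measure does not depend on $\xi\in\Sh_R$ and has total variation at most $KR^2\omega(R)$. If $sR^2>1$, this is the definition of $\cJ$. Otherwise, it follows from \eqref{peano} and Leibniz' rule, with functions of the form $(q/R^2)^je^{-uq}$. By \eqref{bil} and \eqref{sum} with $y=\kappa$, we may replace this variable in \eqref{pair} by the same mixture of brackets. Since $\cJ e^{-ux}=(1-e^{-sx/2})^2$, that mixture is
\[
\int_0^1e_t(\xi+\xi^*)\,\frac{-\xi^\top a_t\xi^*}{\lambda_t(\xi)\lambda_t(\xi^*)}\Big(1-e^{-s(q_t(\xi)+q_t(\xi^*))/2}\Big)^2\dd t .
\]
The factor that multiplies $e_t(\xi+\xi^*)$ has gradient $O(\omega(R)/R)$ in $\xi^*$, and $|\xi+\xi^*|\le K\Lambda$. By \eqref{sum}, we may replace $\xi^*$ by $-\xi$ in this factor and then restore the frequencies $0<|\xi|\le K\Lambda$. Up to negligible terms, \eqref{pair} equals
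\begin{equation}\label{main}
\int_0^1\sum_{\xi\ne0}\hat\Psi_t(\xi)\frac2{\lambda_t(\xi)}\,\cJ\big[e^{-2uq_t(\xi)}\big]\dd t,\qquad\hat\Psi_t(\xi)=\sum_\zeta w_\zeta(\xi)\chi(\zeta)D_0(\zeta)e_t(\xi+\xi^*).
\end{equation}

(3) \emph{Evaluation by scaling.} Let $\varsigma$ be the Schwartz function with Fourier transform $\chi_0$, so that $\int\varsigma=1$. Let $\mu^\Lambda$ be the convolution of $\mu$ with $\Lambda^d\varsigma(\Lambda\,\cdot)$. The $\hat\Psi_t(\xi)$ are the Fourier coefficients of the bounded function
\[
\Psi_t(x)=\int\phi(V_t+x,V_t,x_3,\dots,x_m)\prod_{l\ge3}\mu^\Lambda(\dd x_l).
\]
Since $1/\lambda=\int_0^\infty e^{-v\lambda}\dd v$ and $\cJ1=0$, the integrand in \eqref{main} is
\begin{equation}\label{phys}
2\int_0^\infty\!\!\int\Psi_t(x)\,\cJ\big[\mathfrak n(x;va_t+2u\Gamma_t)\big]\dd x\,\dd v .
\end{equation}
For $j=0,1$, the integral $\int|x|^j|\cJ\mathfrak n|\dd x$ is at most $Ks^{j/2}$ if $v\le s$. By \eqref{peano}, it is at most $Ks^2v^{j/2-2}$ if $v>s$. Hence,
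\begin{equation}\label{gauss}
\int_0^\infty\!\!\int|x|^j|\cJ\mathfrak n|\,\dd x\,\dd v\le Ks^{1+j/2}.
\end{equation}

We pass from $\Psi_t$ to $\phi_t^{12}$ in two moves. First, for $|x|\le1$, shrinking $x$ toward zero changes the kernel only if some $x_l^j-V_t^j$ with $l\ge3$ is within $|x|$ of $\pi\Z$. The measure $|\mu^\Lambda|$ has bounded mass, and its margins modulo $2\pi$ have densities at most $K\Lambda$. So $|\Psi_t(x)-\lim_{\epsilon\downarrow0}\Psi_t(\epsilon x)|\le K\Lambda|x|$, and this is trivial for $|x|>1$.

Second, $\mu^\Lambda$ is the $\varsigma$-average of the translates of $\mu$ by $z/\Lambda$. Translating each $x_l$ by $z_l/\Lambda$ changes the limiting kernel only if some $x_l^j-V_t^j$ or $x_l^j-x_{l'}^j$ is within $2\max_l|z_l|/\Lambda$ of $\pi\Z$. By (F), replacing $\mu^\Lambda$ with $\mu$ therefore changes the limit by at most $K\Lambda^{-1}\sum_j\sum_{|\nu|\le\Lambda}|D_0(\nu\mathbf e_j)|$. This has $L^1$ norm at most $K\Lambda^{-1+\iota}$. By \eqref{gauss}, the two moves cost $K(\Lambda s^{3/2}+s\Lambda^{-1+\iota})$, which is negligible.

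Finally, put $g(y)=\int\phi_t^{12}(x)[\mathfrak n(x;a_t+2y\Gamma_t)-\mathfrak n(x;a_t)]\dd x$. This function is bounded and smooth, and $g(0)=0$. As $\phi_t^{12}$ is constant on orthants, \eqref{phys} with $\phi_t^{12}$ in place of $\Psi_t$ equals
\[
2\lim_{T\to\infty}\int_0^T\Big[g\Big(\frac sv\Big)-2g\Big(\frac s{2v}\Big)\Big]\dd v=-2\lim_{T\to\infty}\int_T^{2T}g\Big(\frac sv\Big)\dd v=-2g'(0)\,s\log2 .
\]
Integrating over $t$ and summing over the pairs gives $-As\log2$.
\end{proof}

\paragraph{The linear term.}
Let $\psi^l_R(x)=\sum_{\xi\in\Sh_R}\ii\xi e^{\ii\xi^\top x}\Upsilon_0^l(\xi)$. These are the dyadic pieces of the formal gradient of $I_l$.

\begin{lem}\label{l7}
For each $l$ and dyadic $R$,
\[
\E\sup_x|\psi_R^l(x)|\le KR^{-\kappa+\iota},\qquad\limsup_{n\to\infty}\sqrt n\,\Big\|\sum_{|\xi|\ge R}M(\xi)\Upsilon_{1/k}^l(\xi)\Big\|_1\le KR^{-\kappa+\iota}.
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{l7}]
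Take $l=1$ and $\xi\in\Sh_R$. In the series for $\Upsilon_s^1(\xi)$, at least one of $\xi_2,\dots,\xi_m$ exceeds $R/(2m)$ in norm. If two of them do, then $\|\prod_{l\ge2}D_s(\xi_l)\|_p\le K/(R|\bx|)$. By Lemma \ref{l3}(b), the weighted sum of these terms over the shell is at most $KR^{-2+\iota}$. They contribute $KR^{-1+\iota}$ to the $L^p$ norm of $\psi^1_R(x)$ and, by \eqref{M}, to that of $\sqrt n\sum_{\Sh_R}M\Upsilon^1_{1/k}$.

In the other terms exactly one frequency, say $\xi_2=\xi^*$, exceeds $R/(2m)$. Then Lemma \ref{l3}(c) applies. Moreover, $|D_s(\zeta)|\le1$ and $\sum_\zeta\mathrm w(\zeta,R)\le KR^\iota$. It is thus enough to bound the sum over $\xi$, for fixed $\zeta$, by a multiple of $\mathrm w=\mathrm w(\zeta,R)$.

(1) \emph{The first bound.} By Lemma \ref{l1}(b), replacing $D_0(\xi^*)$ with $\cN_1(\xi^*,1)$ costs $KR^{-\kappa}\mathrm w$. The martingale $\sum_\xi w_\zeta(\xi)\xi^je^{\ii\xi^\top x}\cN(\xi^*,1)$ has a quadratic variation whose $L^p$ norm is at most
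\[
K\sum_{\xi,\eta\in\Sh_R}w^+_\zeta(\xi)w^+_\zeta(\eta)\la\xi-\eta\ra^{-1}\le KR^{-1+\iota}\mathrm w^2,
\]
by Lemmas \ref{l1}(a) and \ref{l3}(c). By BDG, $\|\psi^1_R(x)\|_p\le KR^{-\kappa+\iota}$ for every $x$. Nikolskii's inequality bounds the supremum of a trigonometric polynomial of degree $2R$ by $KR^{d/p}$ times its $L^p(\dd x)$ norm. Taking $p$ large proves the claim.

(2) \emph{The second bound.} The shells with $R>\Xi$ contribute $O(n^{-p})$ in total, by the Gaussian decay of $D_{1/k}$. Let $R\le\Xi$, and put $y=Rk^{-1/2}$. The function $f_\xi=e^{-q(\xi^*)/k}$ has $C^3$ norm at most $Ke^{-y^2/K}$. In $\sum_\xi w_\zeta(\xi)M(\xi)D_{1/k}(\xi^*)$, replace $D_{1/k}(\xi^*)$ by $\cN_1(\xi^*,f_\xi)$. By \eqref{M} and Lemma \ref{l1}(b), this costs $Kn^{-1/2}R^{-\kappa}\mathrm w$.

Next, freeze the integrand of $\cN(\xi^*,f_\xi)$ at the start of each block and stop at $t_N$. Call the resulting grid martingale $\cN^0(\xi^*)$. The integrand is a bounded Lipschitz function of $(V,\Theta)$, uniformly in $\xi$. The terminal value therefore changes by at most $Kh^{1/2}$ in $L^2$, which costs $Kh\mathrm w$ by \eqref{M}.

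On each block, the increment of $M$ is even in $W$ and that of $\cN^0$ is odd. All brackets between the two families thus vanish. In particular, the products of their increments are martingale differences, whose sum has $L^2$ norm at most $Kh$. Up to this error, $M(\xi)\cN^0(\xi^*)$ equals
\[
U_\xi=\int M(\xi)_-\dd\cN^0(\xi^*)+\int\cN^0(\xi^*)_-\dd M(\xi).
\]
The bracket of $\cN^0(\xi^*)$ and $\overline{\cN^0(\eta^*)}$ is a Riemann sum as in Lemma \ref{l1}(c). Its frequency is $\eta-\xi$, and its weight has norm at most $KR^{-2}e^{-y^2/K}$. The bracket of $M(\xi)$ and $\overline{M(\eta)}$ is a Riemann sum with frequency $\xi-\eta$. Its weight is $h$ times the covariance of $e^{\ii\xi^\top Z_i^0(z)}-1$ and $e^{\ii\eta^\top Z_i^0(z)}-1$. These two variables and their first two derivatives in $z$ have $L^2$ norm at most $Ky(1+y)$. The weight thus has norm at most $Khy^2(1+y)^2=KR^2n^{-1}(1+y)^2$. Lemmas \ref{l1}(c) and \ref{l2} now give
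\[
|\E[U_\xi\overline{U_\eta}]|\le Kn^{-1}(1+y)^2e^{-y^2/K}\la\xi-\eta\ra^{-1}\le Kn^{-1}\la\xi-\eta\ra^{-1}.
\]
By Lemma \ref{l3}(c), $\|\sum_\xi w_\zeta(\xi)U_\xi\|_2\le Kn^{-1/2}R^{-1/2+\iota}\mathrm w$. Altogether,
\[
\sqrt n\,\Big\|\sum_{\xi\in\Sh_R}M(\xi)\Upsilon^1_{1/k}(\xi)\Big\|_1\le KR^{-\kappa+\iota}+Kn^{1/2}hR^\iota .
\]
We sum over the shells up to $\Xi$ and use \eqref{rates}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
The periodic version of $I_l$ is continuous, because the margins of $\mu$ have no atoms. By the first bound of Lemma \ref{l7}, $\sum_R\psi_R^l$ converges uniformly, almost surely. Its sum is the distributional gradient of $I_l$, so $I_l$ is continuously differentiable and $\nabla I_l=\sum_R\psi^l_R$. On $\Omega_0$, the original $I_l$ agrees with the periodic version on $[-2,3]^d$. It is constant in $x^j$ on each of the half-lines $x^j\le0$ and $x^j\ge1$. Hence, it has a bounded and uniformly continuous gradient on $\R^d$. The distribution function of $\mu$ is $I_1$ for the kernel $\prod_j1_{\{x_2^j<x_1^j\}}$.
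\end{proof}

\begin{proof}[Proof of Theorems \ref{t1} and \ref{t2}]
(1) \emph{The sampling error.} Fix $\xi$. In $M(\xi)$, replace $e^{\ii\xi^\top Z_i^0}$ by $1+\ii\xi^\top Z_i^0$. This changes $\sqrt nM(\xi)$ by $O(k^{-1/2})$ in $L^2$. Then evaluate the coefficients of the $\ell$th return at $(\ell-1)/n$ instead of $t_i$, and add the returns after $t_N$. By orthogonality of martingale differences, the change is $o(1)$ in $L^2$. Hence,
\[
\sqrt nM(\xi)=\sum_{\ell=1}^n\ii e_{(\ell-1)/n}(\xi)\,\xi^\top\varepsilon_\ell+o_P(1),\qquad\varepsilon_\ell^j=\sqrt n\Big((\sigma_{(\ell-1)/n}\Delta_\ell^nW)_j^2-\frac{c^{jj}_{(\ell-1)/n}}n\Big).
\]
The leading term does not depend on $k$. The $\varepsilon_\ell$ are martingale differences with conditional covariance $\Gamma_{(\ell-1)/n}/n$ and fourth moments $O(n^{-2})$. By parity, they are conditionally uncorrelated with $\Delta_\ell^nW$. Being stochastic integrals against $W$, they are also conditionally uncorrelated with the increments of any bounded martingale orthogonal to $W$. These are the hypotheses of \citet[Theorem IX.7.28]{JS}. So, jointly over finitely many $\xi$,
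\[
\sqrt nM(\xi)\longrightarrow\int_0^1\ii e_t(\xi)\,\xi^\top\Gamma_t^{1/2}\dd B_t\qquad\text{stably in law}.
\]
Since $\Upsilon^l_{1/k}(\xi)\to\Upsilon_0^l(\xi)$ in probability, $\sqrt n\sum_l\sum_{|\xi|<R}M(\xi)\Upsilon^l_{1/k}(\xi)$ converges stably to
\[
\int_0^1\sum_l\sum_{R'<R}\psi^l_{R'}(V_t)^\top\Gamma_t^{1/2}\dd B_t .
\]
The two bounds of Lemma \ref{l7} allow us to let $R\to\infty$. By Lemma \ref{l5}, on $\Omega_0$,
\begin{equation}\label{center}
\sqrt n\big(\hat\theta(k)-\vartheta(1/k)\big)\longrightarrow\int_0^1\nabla I(V_t)^\top\Gamma_t^{1/2}\dd B_t\qquad\text{stably in law}.
\end{equation}
This holds jointly over finitely many kernels and the three block sizes, with the same $B$.

(2) \emph{Theorem \ref{t1}.} Let $f(s)=(\vartheta(s)-\vartheta(0))/s$. Lemma \ref{l6} says that
\[
\|f(s/2)-f(s)-A\log2\|_1\le Ks^{\kappa/2-\iota}.
\]
The $L^1$ norm of $f$ is bounded on $(1/2,1]$. Summing over dyadic scales gives $\|f(s)-A\log(1/s)\|_1\le K$. Theorem \ref{t1} follows from \eqref{center}, because $n^{-1/2}=o(1/k_n)$.

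(3) \emph{Theorem \ref{t2}.} With $s=1/k_n$,
\begin{multline*}
\vartheta(s)-4\vartheta(s/2)+4\vartheta(s/4)-\vartheta(0)\\
=\big[\vartheta(s)-2\vartheta(s/2)+\vartheta(0)\big]-2\big[\vartheta(s/2)-2\vartheta(s/4)+\vartheta(0)\big].
\end{multline*}
Apply Lemma \ref{l6} at $s$ and at $s/2$. The terms in $A$ cancel, and the remainder is $o_P(n^{-1/2})$ by \eqref{rates}. The weights in \eqref{jack} sum to one, so \eqref{center} gives \eqref{clt}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
(1) \emph{Consistency.} We work on $\Omega_0$. Let $\hat V(t)=\hat V_i$ and $\hat c(t)=\hat c_i$ on $[t_i,t_{i+1})$, and put $\eta=k^{-1/2}n^\iota$. With probability tending to one, all $Z_i(\Theta_{t_i})$ and all within-block increments of the continuous part of $V$ are smaller than $\eta$. Consider the blocks on which $|\hat V_i-\check V_i|$ or the jump variation of $V$ exceeds $\eta$. By Lemma \ref{l4}, their total length is $O_P(n^{-1/2}/\eta)=O_P(\eta)$. On the other blocks, $|\hat V(t)-V_t|\le4\eta$. A perturbation of this size changes the kernel only if two arguments are within $8\eta$ in some coordinate. The margins of $\mu$ have bounded densities by Proposition \ref{p1}. Therefore,
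\[
\sup_x|\hat I(x)-I(x)|=O_P(\eta)=o_P(\delta_n).
\]
The derivative $\partial_jI$ is uniformly continuous and vanishes for $x^j\ge1$. Hence, $x^j\partial_jI(x)$ is bounded for $x^j\ge0$, and $\hat\psi_i^j=\hat V_i^j\partial_jI(\hat V_i)+o_P(1)$ uniformly in $i$. It follows that $\hat\Sigma_n=\int_0^{t_N}g(\hat c(t))\dd t+o_P(1)$, where
\[
g(c)=2\sum_{j,j'}(c^{jj'})^2\,(\partial_jI\,\partial_{j'}I)(c^{11},\dots,c^{dd}).
\]
This function is bounded and continuous on the positive semidefinite matrices. The proof of Lemma \ref{l4} applies equally to the off-diagonal entries, so $\int_0^{t_N}|\hat c(t)-c_t|\dd t\to0$ in probability. Bounded convergence along almost surely convergent subsequences gives $\hat\Sigma_n\to\Sigma$. The studentized limit follows from stable convergence.

(2) \emph{Positivity.} Let $H$ be the distribution function of $\mu$, with margins $F$ and $G$, and let $f=F'$. Where $f(x)>0$, the conditional distribution function of the second coordinate given the first is $y\mapsto\partial_1H(x,y)/f(x)$. It is continuous by Proposition \ref{p1}. For tau and rho, respectively, \eqref{infl} gives, $\mu$-almost everywhere,
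\[
\partial_1I(x,y)=4f(x)\Big(2\frac{\partial_1H(x,y)}{f(x)}-1\Big),\qquad\partial_1I(x,y)=12f(x)\big(G(y)-\bar G(x)\big),
\]
where $\bar G(x)$ is the conditional mean of $G(y)$ given $x$. Under $\mu$, the ratio $\partial_1H/f$ is uniformly distributed. Moreover, $G(y)$ determines $y$ almost everywhere, so its conditional law has no atoms. In both cases $\partial_1I\ne0$ $\mu$-almost everywhere. Since $\Gamma_t$ is positive definite, $\Sigma>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
(1) \emph{Differentiability of the target.} Let $g$ be a smooth function from $[0,1]$ to the symmetric matrices, with $g(0)=0$. Let $c^\epsilon$, $V^\epsilon$, $D_0^\epsilon$, and $\theta^\epsilon$ correspond to the path $L+\epsilon g$. A dot denotes the derivative at $\epsilon=0$. We claim that
\begin{equation}\label{diff}
\frac{\theta^\epsilon-\theta}\epsilon\overset{\Pb}{\longrightarrow}\int_0^1\nabla I(V_t)^\top\dot V_t\,\dd t .
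\end{equation}
Localize at the exit time of $L$ from a large ball. Assumption B then holds uniformly in $|\epsilon|\le1$, and the frozen process $\partial_\epsilon V^\epsilon$ has bounded norm $\reg\cdot$. On $\Omega_0$,
\[
\partial_\epsilon D_0^\epsilon(\xi)=\ii\int_0^1e^{\ii\xi^\top V_t^\epsilon}\xi^\top\partial_\epsilon V^\epsilon_t\,\dd t .
\]
Lemma \ref{l1}(a) gives $\|1_{\Omega_0}D_0^\epsilon(\xi)\|_p\le K\la\xi\ra^{-1}$ and $\|1_{\Omega_0}\partial_\epsilon D_0^\epsilon(\xi)\|_p\le K$. By Lemma \ref{l3}(a), the difference quotient of $\prod_lD_0^\epsilon(\xi_l)$ has $L^1(\Omega_0)$ norm at most $K/|\bx|$. This is summable against $w^+$, so the series for $\theta^\epsilon$ can be differentiated term by term. The derivative is $\sum_l\sum_R\int_0^1\psi_R^l(V_t)^\top\dot V_t\dd t$, which proves \eqref{diff}.

(2) \emph{A local experiment.} Choose linearly independent functions $g_1,g_2,\dots$ as above, with dense span in $L^2$. Fix $J\in\mathbb N$ and $v>0$, and let $U\sim N(0,v\,\mathrm{Id}_J)$ be independent of $(L,W')$. Generate the data and the target from
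\[
L^U=L+n^{-1/2}\sum_{j\le J}U_jg_j .
\]
By Girsanov's theorem, the law of $L^U$ converges to that of $L$ in total variation. The probability in the theorem therefore changes by $o(1)$. Let $\theta$, $I$, and $c$ still refer to $L$. By \eqref{diff}, the new target is $\theta+n^{-1/2}U^\top\mathsf d+o_P(n^{-1/2})$, where $\mathsf d_j$ is the right side of \eqref{diff} for $g=g_j$.

Given $L$ and $U$, the returns are independent and normal. A second-order expansion of their log-likelihood shows that, given $L$, the experiment indexed by $U$ is locally asymptotically normal with information matrix
\[
\mathcal I_{jj'}=\frac12\int_0^1\tr\big(c_t^{-1}\dot c_{j,t}\,c_t^{-1}\dot c_{j',t}\big)\dd t .
\]
In such an experiment with a $N(0,v\,\mathrm{Id})$ prior, the total variation distance between the posterior and a normal law with covariance $(\mathcal I+v^{-1}\mathrm{Id})^{-1}$ tends to zero in probability \citep[Chapter 6]{LY}. Among intervals of a given length, a normal law assigns the most mass to the one centered at its mean. By Fatou's lemma, for every $x'>x$,
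\[
\limsup_n\Pb\big(\sqrt n|\theta_n^*-\theta|\le x\big)\le\Pb\Big(\big[\mathsf d^\top(\mathcal I+v^{-1}\mathrm{Id})^{-1}\mathsf d\big]^{1/2}|\mathcal Z|\le x'\Big).
\]

(3) \emph{The bound.} Let $v\to\infty$ and then $J\to\infty$. The derivative of the matrix exponential is invertible on symmetric matrices, so the $\dot c_j$ have dense span in $L^2$. Hence, $\mathsf d^\top\mathcal I^{-1}\mathsf d$ increases to the squared norm of the functional $\dot c\mapsto\int_0^1\tr(\mathsf G_t\dot c_t)\dd t$, where $\mathsf G_t=\diag(\nabla I(V_t))$, in the inner product that defines $\mathcal I$. This functional is represented by $2c_t\mathsf G_tc_t$. Its squared norm is
\[
2\int_0^1\tr(\mathsf G_tc_t\mathsf G_tc_t)\dd t=\Sigma .
\]
Letting $x'\downarrow x$ completes the proof.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Altmeyer(2021)]{A} Altmeyer, R., 2021, ``Approximation of occupation time functionals,'' \emph{Bernoulli}, 27, 2714--2739.

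\bibitem[Bergsma and Dassios(2014)]{BD} Bergsma, W., and A. Dassios, 2014, ``A consistent test of independence based on a sign covariance related to Kendall's tau,'' \emph{Bernoulli}, 20, 1006--1028.

\bibitem[Burkholder(1973)]{Bu} Burkholder, D. L., 1973, ``Distribution function inequalities for martingales,'' \emph{Annals of Probability}, 1, 19--42.

\bibitem[Chen, Li, Xie, and Yan(2026)]{CLXY} Chen, D., J. Li, T. Xie, and C. Yan, 2026, ``Glivenko--Cantelli theorems for integrated volatility functionals in pure-jump semimartingales with an application to cryptocurrency markets,'' arXiv:2609.07301.

\bibitem[Christensen, Liu, Liu, and Potiron(2026)]{CLLP} Christensen, K., W. Liu, Z. Liu, and Y. Potiron, 2026, ``The realized copula of volatility,'' arXiv:2604.15811.

\bibitem[Christensen, Thyrsgaard, and Veliyev(2019)]{CTV} Christensen, K., M. Thyrsgaard, and B. Veliyev, 2019, ``The realized empirical distribution function of stochastic variance with application to goodness-of-fit testing,'' \emph{Journal of Econometrics}, 212, 556--583.

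\bibitem[Cl\'ement, Delattre, and Gloter(2013)]{CDG} Cl\'ement, E., S. Delattre, and A. Gloter, 2013, ``An infinite dimensional convolution theorem with applications to the efficient estimation of the integrated volatility,'' \emph{Stochastic Processes and their Applications}, 123, 2500--2521.

\bibitem[Geman and Horowitz(1980)]{GH} Geman, D., and J. Horowitz, 1980, ``Occupation densities,'' \emph{Annals of Probability}, 8, 1--67.

\bibitem[Genest and Rivest(1993)]{GR} Genest, C., and L.-P. Rivest, 1993, ``Statistical inference procedures for bivariate Archimedean copulas,'' \emph{Journal of the American Statistical Association}, 88, 1034--1043.

\bibitem[Hoeffding(1948)]{H} Hoeffding, W., 1948, ``A class of statistics with asymptotically normal distribution,'' \emph{Annals of Mathematical Statistics}, 19, 293--325.

\bibitem[Jacod and Rosenbaum(2013)]{JR} Jacod, J., and M. Rosenbaum, 2013, ``Quarticity and other functionals of volatility: Efficient estimation,'' \emph{Annals of Statistics}, 41, 1462--1484.

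\bibitem[Jacod and Shiryaev(2003)]{JS} Jacod, J., and A. N. Shiryaev, 2003, \emph{Limit Theorems for Stochastic Processes}, 2nd edition, Springer.

\bibitem[Le Cam and Yang(2000)]{LY} Le Cam, L., and G. L. Yang, 2000, \emph{Asymptotics in Statistics: Some Basic Concepts}, 2nd edition, Springer.

\bibitem[Li, Liu, and Xiu(2019)]{LLX} Li, J., Y. Liu, and D. Xiu, 2019, ``Efficient estimation of integrated volatility functionals via multiscale jackknife,'' \emph{Annals of Statistics}, 47, 156--176.

\bibitem[Li, Todorov, and Tauchen(2013)]{LTT13} Li, J., V. Todorov, and G. Tauchen, 2013, ``Volatility occupation times,'' \emph{Annals of Statistics}, 41, 1865--1891.

\bibitem[Li, Todorov, and Tauchen(2016)]{LTT16} Li, J., V. Todorov, and G. Tauchen, 2016, ``Inference theory for volatility functional dependencies,'' \emph{Journal of Econometrics}, 193, 17--34.

\bibitem[Li, Zhang, and Liu(2021)]{LZL} Li, J., C. Zhang, and Y. Liu, 2021, ``Glivenko--Cantelli theorems for integrated functionals of stochastic processes,'' \emph{Annals of Applied Probability}, 31, 1914--1943.

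\bibitem[Mancini(2009)]{M} Mancini, C., 2009, ``Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps,'' \emph{Scandinavian Journal of Statistics}, 36, 270--296.

\bibitem[Renault, Sarisoy, and Werker(2017)]{RSW} Renault, E., C. Sarisoy, and B. J. M. Werker, 2017, ``Efficient estimation of integrated volatility and related processes,'' \emph{Econometric Theory}, 33, 439--478.

\bibitem[Varadhan(1969)]{Var} Varadhan, S. R. S., 1969, Appendix to K. Symanzik, ``Euclidean quantum field theory,'' in R. Jost (ed.), \emph{Local Quantum Theory}, Academic Press.

\bibitem[Xie and Zhu(2026)]{XZ} Xie, Z., and L. Zhu, 2026, ``Nonsense rank correlations between independent random walks,'' arXiv:2611.20572.

\end{thebibliography}

\end{document}
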